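# Computing Good Local Optima in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi and Awasthi call a clustering a good local optimum if every point is closer to its own center than to any point of another cluster. A single outlier can destroy every useful clustering of this kind. We study the case where one exists only after an unknown, adversarial ε fraction of the points is discarded. The complexity turns out to depend on the fraction γ of each cluster that can serve as its center.

For clusters of comparable sizes, we show that the threshold is γ = Θ(ε). If γ is at least a large constant times ε, a randomized polynomial time algorithm finds an exactly good local optimum on 99% of the data, with cluster sizes within a constant factor of the promised ones. If γ is at most a small constant times ε, it is NP-hard to do so on even 37% of the data. If γ is a sufficiently high power of ε, it is NP-hard on even 1%. The number of clusters is unknown and unrestricted, and the outliers may outnumber each cluster by any factor.

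For clusters of arbitrary sizes, the algorithm tolerates ε up to a small constant times γ²/log n. It also nearly matches the cost of the promised solution, averaged over that solution's centers.

## 1 Introduction

The standard clustering objectives are NP-hard, and in practice one settles for a local optimum. Bakshi and Awasthi [4] proposed to make this the goal of the algorithm, provided that the local optimum is *good*: each point should prefer its own center to every point of every other cluster. Unlike global optimality, this property can be checked on the output.

The property constrains every pair of points, so we can only expect it to hold after the data has been cleaned. Cleaning is a hard combinatorial problem. Whether a point has to go depends on the centers we choose, and the centers we can choose depend on which points have gone. This leads to the question of this paper:

> *If most of the data has a good local optimum, can one efficiently find a good local optimum on most of the data?*

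The answer depends on a quantity that [4] already singles out. Their analysis assumes that half of each cluster behaves like a center, and they ask what happens when such points are scarce. We take the idea literally and count the points that could serve as the center of their cluster. For clusters of comparable sizes, we prove that the answer is yes when these points outnumber the outliers by a large constant factor. When the outliers outnumber them by a large constant factor, the problem is NP-hard. In particular, if each of k such clusters is only promised one center, the number of outliers that can be tolerated is Θ(k).

**The case of unknown k:** As in [4], our first algorithm is told the size of the clusters and not their number. We also need an upper bound on the size, since one cluster containing everything is always locally good. The output respects both bounds up to a constant factor. Our second algorithm allows arbitrary sizes and uses a cost function to exclude trivial answers. It tolerates fewer outliers.

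Both algorithms round a linear program. Its solution is a fractional packing of candidate clusters, each of which violates the goodness condition slightly. We draw a sparse random sample of the candidates and delete a small part of it. What remains is *exactly* representable by subtrees of a forest, and can therefore be split into disjoint packings with no further loss.

### 1.1 Related Work

The inequality that defines a good local optimum appears as a consequence of perturbation resilience in [3] and [6]. Angelidakis, Makarychev and Makarychev [1] use it to show that the optimal clusters of a 2-perturbation resilient instance are subtrees of the minimum spanning tree. We adapt their argument in Lemma 3.3. Balcan, Haghtalab and White [6] point out that algorithms of this type need the entire instance to satisfy the assumption, and they call for algorithms that degrade gracefully.

The results we know for noisy stable instances restrict either the noise or the number of clusters:

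- In [5, 7, 8], every cluster must be larger than the total number of noisy points. With εn outliers, this allows only O(1/ε) clusters.
- In [15] the noise must be sparse, and in [10] the choice of outliers must itself be perturbation resilient.
- Deshpande, Louis and Singh [11] are closest to us in spirit, since they search among stable clusterings without assuming that the optimum is stable. Their running time is exponential in k.

We allow adversarial noise and any number of clusters. On the other hand, several of these works recover a target clustering, and we do not. As in [4], our aim is to output some good local optimum.

Ben-David [9] argues that a clusterability assumption should be efficiently testable. Our algorithms meet a gap version of this demand: on every input they either return a solution that can be verified, or refute the assumption.

The constant 1/e in our hardness result comes from Feige's reduction [12] and its use for exact covering by Guruswami and Trevisan [14]. A blank symbol that marks deleted vertices is a familiar device in hardness proofs for cut problems, for example in [16].

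## 2 Notation and Preliminaries

An instance $(S,d)$ consists of $n\ge 2$ points and a symmetric function $d$ with $d(p,p)=0$ and $d(p,q)>0$ for $p\neq q$. Our algorithms do not use the triangle inequality. Our hard instances satisfy it.

**Definition 2.1 (Locally Good Solution).** A *locally good solution* consists of disjoint clusters $C_1,\dots,C_k\subseteq S$ and nonempty sets of centers $G_i\subseteq C_i$ such that, for all $i\ne j$, $p\in C_i$, $g\in G_i$ and $q\in C_j$,
$$d(p,g)<d(p,q).$$
Points that lie in no cluster are *discarded*, and the others are *kept*.

With one center per cluster and nothing discarded, this is the condition of [4].

**Property 2.1.** A locally good solution is *γ-supported* if $|G_i|\ge\gamma|C_i|$ for every $i$.

Every locally good solution with clusters of size at most $R$ is $(1/R)$-supported. The property differs from the good point assumption of [4], which compares the good points of a cluster only with the good points of other clusters.

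The input may include a cost function $\phi:S\times S\to\mathbb{Q}_{\ge0}$. The *cost* of a solution is
$$\sum_i\frac1{|G_i|}\sum_{g\in G_i}\ \sum_{p\in C_i}\phi(p,g).$$
Taking $\phi=d$ or $\phi=d^2$ gives k-median or k-means costs, and $\phi(g,g)$ can be used as a price for opening a cluster. If cost is of no interest, take $\phi=0$. Our algorithms output one center per cluster. We do not require a center to minimize the cost of its cluster.

Our main results follow. In the first two, $\kappa>0$ is an absolute constant, and the algorithm is given $\gamma,\delta\in(0,1]$ and a budget $B$. Both algorithms are randomized, and run in expected time polynomial in the input size and $1/\delta$.

**Theorem 2.1.** *Let positive integers $r\le R$ be given. Suppose there is a γ-supported locally good solution of cost at most $B$, with all cluster sizes in $[r,R]$, that discards at most*
$$\kappa\,\delta^7\,\frac rR\,\gamma\, n$$
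*points. Then one can find a locally good solution that discards at most $\delta n$ points, has cost at most $2B$, and has all cluster sizes in $[\kappa\delta r,\ R/(\kappa\delta)]$.*

**Theorem 2.2.** *Suppose there is a γ-supported locally good solution of cost at most $B$, with arbitrary cluster sizes, that discards at most*
$$\kappa\,\delta^{14}\,\frac{\gamma^2}{\log_2 n}\,n$$
*points. Then one can find a locally good solution that discards at most $\delta n$ points and has cost at most $(1+\delta)B$.*

On an arbitrary input, each algorithm either returns a solution as stated or correctly reports that the supposition is false.

**Theorem 2.3.** *Fix $\varepsilon,\delta\in(0,1/2]$, $\lambda\ge1$ and $\gamma>0$. Call a metric instance with an integer $r$ a yes-instance if it has a γ-supported locally good solution that discards at most $\varepsilon n$ points and whose clusters all have size $r$. It is NP-hard to distinguish yes-instances from instances in which every locally good solution with cluster sizes in $[r/\lambda,\lambda r]$ keeps*

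*(a) at most $(1/e+\delta)n$ points, provided $\gamma\le\varepsilon/K$, where $K$ depends only on $\delta$ and $\lambda$;*

*(b) at most $\delta n$ points, provided $\gamma\le(\varepsilon\delta/\lambda)^{K'}$, where $K'$ is an absolute constant.*

When $R/r$ is bounded, Theorems 2.1 and 2.3(a) match up to the constant in front of ε. The next three sections prove the three theorems.

## 3 Algorithm and Analysis for Theorem 2.1

We set up the algorithm in enough generality to reuse it in Section 4. It receives a set of $\Lambda$ positive integers, called *scales*, and a number $b\ge1$. Each cluster $C$ of the promised solution is assumed to have a scale $s$ with $s\le|C|\le bs$. For Theorem 2.1 the only scale is $r$, and $b=R/r$.

For an accuracy $0<\eta\le1/80$, put
$$L=\lceil3\eta^{-2}\ln(1/\eta)\rceil,\qquad M=\lceil(1+\eta)L\rceil,\qquad \sigma=\eta/\Lambda,\qquad\tau=\sigma/L^2 .$$
Then $L\le M\le(1+2\eta)L$. Since $\ln^2(1/\eta)\le1/\eta$, we also have $\eta\tau\ge\eta^7/(16\Lambda)$. The promised solution discards at most $\varepsilon n$ points, and throughout we assume
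$$\varepsilon\le\eta\tau\gamma/b.\tag{$*$}$$

**The linear program.** A *type* $t$ is a pair consisting of a center $c(t)\in S$ and a scale $s(t)$. All variables are nonnegative.

- $x_{pt}$ assigns the point $p$ to the type $t$.
- $o_p$ says that $p$ is discarded.
- $w^s_{uv}$ says that $u$ and $v$ share a cluster of scale $s$.

We abbreviate
$$X^s(p,\rho)=\sum_{t:\ s(t)=s,\ d(p,c(t))\ge\rho}x_{pt},\qquad
f_{pqt}=\begin{cases}\max(0,\,x_{pt}-x_{qt})&\text{if }d(p,q)\le d(p,c(t)),\\0&\text{otherwise.}\end{cases}$$
The constraints, for all values of the free indices, are:

1. $o_p+\sum_tx_{pt}=1$ and $\sum_po_p\le\varepsilon n$.
2. $\sum_{p,t}\phi(p,c(t))\,x_{pt}\le B$ and $\sum_ts(t)\,x_{c(t)t}\le n$.
3. $x_{pt}\le x_{c(t)t}\le1/(\gamma s(t))$ and $\sum_{t:\,c(t)=c}\sum_px_{pt}\le1/\gamma$.
4. $\sum_tf_{pqt}\le o_q$ and $f_{pqt}\le o_q/(\gamma s(t))$.
5. $w^s_{uv}\ge X^s\big(p,\max\{d(p,u),d(p,v)\}\big)-o_u-o_v$.
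6. $\sum_s\sum_uw^s_{uv}/s\le b$.

With auxiliary variables for the $f_{pqt}$, this is a linear program of polynomial size. Constraint 3 uses the abundance of centers: no point carries a load above $1/\gamma$, so we can afford to lose the centers that look like outliers.

Fix a feasible solution. Call $p$ *heavy* if $o_p>\tau$.

**Definition 3.1 (Candidates).** Take a type $t$ whose center is not heavy. Each distinct nonempty set of the form $\{p:x_{pt}\ge\theta\}$, with $\theta>0$, gives a *candidate* $A$. We denote the set by $C_A$ and put $c_A=c(t)$ and $s_A=s(t)$. The *weight* $y_A$ is the length of the interval of values $\theta$ that give this set.

By constraint 3, $c_A\in C_A$. By constraint 2, $\sum_Ay_A\le n$. We say that $A$ *breaks* the pair $(p,q)$ if
$$p\in C_A,\qquad d(p,q)\le d(p,c_A),\qquad q\notin C_A.$$

**Definition 3.2 (Interior and Border).** The *interior* $I_A$ consists of the non-heavy points $p\in C_A$ with $X^{s_A}(p,d(p,c_A))\ge3\sigma$. The *border* $\partial_A$ consists of the non-heavy points $q$ such that $A$ breaks $(p,q)$ for some $p\in I_A$.

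The algorithm draws candidates at random. We write $C_h,c_h,I_h,\partial_h$ for the data of draw $h$.

**Definition 3.3 (Spoiled Points).** A point $p$ is *spoiled* if one of the following holds.

- (S1) More than $M$ draws $h$ have $p\in C_h$.
- (S2) There are draws $i\ne j$ such that $p\in C_j$ and $i$ breaks $(p,c_j)$.
- (S3) There are draws $i\ne j$ such that $p\in C_j$ and $i$ breaks $(c_j,p)$.

A point is *clean* if it is neither heavy nor spoiled. A draw *survives* if its center is clean.

---

**Algorithm 1: Main**

1. Solve the linear program. If it is infeasible, report that the promised solution does not exist.
2. Run ExtractClusters to obtain clusters $K_h$, $h\in J$.
3. Remove from each $K_h$ every point $p$ with $d(p,c_j)\le d(p,c_h)$ for some $j\in J\setminus\{h\}$.
4. Remove every cluster with fewer than $\eta r$ points.
5. If at most $\delta n$ points are discarded and the cost is at most $2B$, output the clusters. Otherwise return to step 2.

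---

**Algorithm 2: ExtractClusters**

1. Perform $Ln$ independent trials. Each trial draws candidate $A$ with probability $y_A/n$, and draws nothing with the remaining probability.
2. Color the surviving draws with $M$ colors, so that two draws of the same color share no clean point (Lemma 3.3).
3. Pick one of the $M$ colors uniformly at random. Let $J$ be the set of draws of this color.
4. For each $h\in J$, return a cluster $K_h$ with center $c_h$. It consists of $c_h$ and the clean points of $I_h\setminus\bigcup_{j\in J}\partial_j$.

---

### 3.1 Analysis

We first check that the linear program is a relaxation.

**Lemma 3.1.** *If the promised solution exists, the linear program is feasible.*

*Proof.* Assign each cluster $C_i$ one scale $s_i$ with $s_i\le|C_i|\le bs_i$. Set $x_{pt}=1/|G_i|$ when $p\in C_i$, $c(t)\in G_i$ and $s(t)=s_i$. Set $o_p=1$ for discarded points, and $w^{s_i}_{uv}=1$ for $u,v\in C_i$. All other variables are zero.

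Constraints 1, 2 and 6 are immediate. Constraint 3 follows from $|G_i|\ge\gamma|C_i|\ge\gamma s_i$.

Suppose $x_{pt}>0$ and $d(p,q)\le d(p,c(t))$. By Definition 2.1, $q$ is either in the cluster of $p$ or discarded. In the first case $f_{pqt}=0$, and in the second $o_q=1$. This gives constraint 4.

Finally, the right side of constraint 5 is at most 1. If it is positive, then neither $u$ nor $v$ is discarded. The same observation then puts both in the cluster of $p$, which has scale $s$. □

From now on we use only feasibility and $(*)$.

**Lemma 3.2.** *The candidates have the following properties.*

*(a) The candidates containing any given point have total weight at most 1. Moreover, $\sum_Ay_A\sum_{p\in C_A}\phi(p,c_A)\le B$, and $\sum_{A:\,c_A=c}y_A|C_A|\le1/\gamma$ for every $c$.*

*(b) The candidates that break $(p,q)$ have total weight at most $o_q$.*

*(c) $\sum_Ay_A|I_A|\ge(1-6\eta)n$.*

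*(d) If $p\in I_A$, $q$ is not heavy and $d(p,q)\le d(p,c_A)$, then $w^{s_A}_{pq}\ge\sigma$ and $w^{s_A}_{c_Aq}\ge\sigma$. In particular, $|I_A|\le bs_A/\sigma$.*

*(e) The candidates whose border contains $q$ have total weight at most $b\,o_q/(\sigma\gamma)$.*

*Proof.* Consider a type $t$ with a non-heavy center. Its candidates containing $p$ have total weight $x_{pt}$, and those breaking $(p,q)$ have total weight $f_{pqt}$. So (a) and (b) follow from constraints 1 to 4.

(c) We start from $\sum_{p,t}x_{pt}\ge(1-\varepsilon)n\ge(1-\eta)n$. There are at most $\varepsilon n/\tau\le\eta\gamma n$ heavy points. The terms in which $p$ is heavy therefore sum to at most $\eta n$. By constraint 3, so do the terms in which $c(t)$ is heavy.

Now fix $p$ and $s$, and consider the types of scale $s$ with $X^s(p,d(p,c(t)))<3\sigma$. Applying this inequality to the one whose center is nearest to $p$ shows that their values $x_{pt}$ sum to less than $3\sigma$. Over all $p$ and $s$, this is at most $3\sigma\Lambda n=3\eta n$. All remaining terms are counted in $\sum_Ay_A|I_A|$.

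(d) The points $p$, $q$ and $c_A$ are not heavy, and all lie within distance $d(p,c_A)$ of $p$. Constraint 5 bounds both variables below by $3\sigma-2\tau\ge\sigma$. For the size bound, take $q=c_A$ and use constraint 6.

(e) Fix a type $t=(c,s)$ that has a candidate with $q$ in its border. By (d), $w^s_{cq}\ge\sigma$. Any threshold $\theta$ that gives such a candidate satisfies $x_{qt}<\theta\le x_{qt}+\max_pf_{pqt}$. By constraint 4, these candidates have total weight at most $o_q/(\gamma s)$. Summing over types and using constraint 6, the total is at most
$$\sum_{c,s}\frac{w^s_{cq}}{\sigma}\cdot\frac{o_q}{\gamma s}\le\frac{b\,o_q}{\sigma\gamma}.\qquad\square$$

The next lemma is the main structural step. The surviving draws may still break many pairs, and they need not be subtrees of any tree on $S$. It is enough that they respect the few pairs named in (S2) and (S3).

**Lemma 3.3.** *The surviving draws can be colored with $M$ colors, in polynomial time, so that two draws of the same color share no clean point.*

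*Proof.* Form a graph on the surviving draws. Join $i\neq j$ by an edge of length $d(c_i,c_j)$ if $c_i\in C_j$ or $c_j\in C_i$. Let $T$ be a minimum spanning forest of this graph. For each surviving draw $i$, put
$$V_i=\{j\text{ surviving}:c_j\in C_i\}.$$
Note that $i\in V_i$.

We claim that $V_i$ is connected in $T$. Take $j\in V_i$ with $j\ne i$. Then $ji$ is an edge of the graph. So $T$ contains a path from $j$ to $i$, and every edge on it has length at most $d(c_j,c_i)$. Let $l$ be the vertex after $j$ on this path. By induction on the length of the path, it suffices to show that $l\in V_i$.

Suppose not. Then $l\ne i$, and $i$ breaks $(c_j,c_l)$. Since $jl$ is an edge, there are two cases.

- If $c_j\in C_l$, then $c_j$ is spoiled by (S2), applied to the draws $i$ and $l$.
- If $c_l\in C_j$, then $c_l$ is spoiled by (S3), applied to the draws $i$ and $j$.

Both cases contradict survival, which proves the claim.

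By (S1), every vertex of $T$ lies in at most $M$ of the subtrees $V_i$. We now use the standard greedy coloring of subtrees (see [13]). Root each component of $T$, and process the subtrees in order of increasing depth of their top vertex. Any earlier subtree that meets $V_i$ contains the top vertex of $V_i$, so there are at most $M-1$ of them. Thus $M$ colors suffice to give intersecting subtrees different colors.

Finally, let $i\neq j$ share a clean point $p$, and assume $d(p,c_j)\le d(p,c_i)$. Since (S2) fails for $p$, we have $c_j\in C_i$. Hence $j\in V_i\cap V_j$, and the two draws have different colors. □

We next show that little is lost to spoiling.

**Lemma 3.4.** *The expected number of pairs $(p,h)$ such that $h$ survives and $p$ is a clean point of $I_h$ is at least $(1-14\eta)Ln$.*

*Proof.* Fix a non-heavy point $p$. The number of draws containing $p$ is a sum of independent indicators with mean at most $L$. By the Chernoff bound, it is at least $M$ with probability at most $e^{-\eta^2L/3}\le\eta$. A union bound over pairs of trials, together with Lemma 3.2(a,b), gives
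$$\Pr[\text{(S2)}]\le L^2\sum_{A:\,p\in C_A}y_A\,o_{c_A}\le L^2\tau\le\eta,\qquad
\Pr[\text{(S3)}]\le L^2\sum_{A:\,p\in C_A}y_A\,o_p\le\eta .$$
These three bounds remain true if one trial is left out.

By Lemma 3.2(a,c), the expected number of pairs $(p,h)$ with $p\in I_h$ lies between $(1-6\eta)Ln$ and $Ln$. We subtract two kinds of pairs.

**Case 1: $p$ is spoiled.** Given that $p\in C_h$, condition (S1) requires at least $M$ other draws to contain $p$. These pairs contribute at most $\eta L$ per point in expectation. If (S1) fails, then $p$ is in at most $M$ pairs, so (S2) and (S3) contribute at most $2\eta M\le4\eta L$. The total is at most $5\eta Ln$.

**Case 2: $c_h$ is spoiled.** Condition on draw $h$, and apply Definition 3.3 to the point $c_h$. The draw $h$ cannot play the role of $j$ in (S2) or (S3), since no candidate breaks $(c_h,c_h)$. It cannot play the role of $i$ either, since a candidate never breaks a pair that involves its own center. So the three bounds above, applied to the other trials, show that $c_h$ is spoiled with probability at most $3\eta$. The total is at most $3\eta Ln$. □

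**Lemma 3.5.** *The clusters returned by ExtractClusters are disjoint. In expectation, they contain at least $(1-17\eta)n$ points and have cost at most $B$. If $p\in K_h$, $q\in K_j$, $j\ne h$ and $d(p,q)\le d(p,c_h)$, then $q=c_j$, $p\in I_h\setminus\{c_h\}$ and $c_j\in\partial_h$.*

*Proof.* Each $K_h$ consists of clean points of $C_h$, so disjointness follows from Lemma 3.3. Given the draws, each surviving draw lies in $J$ with probability $1/M$. By Lemma 3.2(a), the expected cost is at most $LB/M\le B$.

By Lemma 3.4, the expected number of clean points in $\bigcup_{h\in J}I_h$ is at least $(1-14\eta)nL/M\ge(1-16\eta)n$. By Lemma 3.2(e) and $(*)$,
$$\mathbb E\sum_{j\in J}|\partial_j|\le\frac LM\cdot\frac{b\,\varepsilon n}{\sigma\gamma}\le\eta n .$$
This gives the bound on the number of points.

For the last statement, $0<d(p,q)\le d(p,c_h)$ shows that $p\ne c_h$, so $p\in I_h$. The point $q$ is a clean point of $C_j$, so $q\notin C_h$. Hence $q\in\partial_h$. The only point of $K_j$ that can lie in $\partial_h$ is $c_j$. □

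*Proof of Theorem 2.1.* Use the single scale $r$, with $b=R/r$ and $\eta=\delta/80$, so that $\sigma=\eta$. Let $\kappa=1/(64\cdot80^7)$ and $\varepsilon=\kappa\delta^7\gamma r/R$. Then $(*)$ holds.

By Lemma 3.5, step 3 of Algorithm 1 removes no center and leaves a locally good solution. By step 4 and Lemma 3.2(d), all cluster sizes lie between $\eta r$ and $R/\eta+1$, which is inside the stated range. It remains to bound the losses in steps 3 and 4.

Suppose that $p$ is removed from $K_h$ in step 3 because of $c_j$. Then $p\in I_h$ and $h$ breaks $(p,c_j)$. Fix a possible value $c$ of $c_j$. We have three bounds:

- The candidates with center $c$ have total weight at most $1/(\gamma r)$, by constraint 3.
- The point $p$ satisfies $w^r_{pc}\ge\sigma$, by Lemma 3.2(d). By constraint 6, there are at most $br/\sigma$ such points.
- For each such $p$, the candidates that break $(p,c)$ have total weight at most $o_c$.

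We sum over pairs of distinct trials, and use that $h\in J$ with probability at most $1/M$ given the draws. The expected loss in step 3 is at most
$$\frac{L^2}{M}\sum_c\frac1{\gamma r}\cdot\frac{br}{\sigma}\cdot o_c\le\frac{L\,b\,\varepsilon n}{\sigma\gamma}\le\eta n .$$

By constraint 2, $\mathbb E|J|\le\sum_Ay_A\le n/r$. So step 4 also loses at most $\eta n$ points in expectation.

Altogether, at most $19\eta n$ points are discarded in expectation. By Markov's inequality, more than $\delta n$ are discarded with probability less than $1/4$, and the cost exceeds $2B$ with probability at most $1/2$. Each round therefore succeeds with probability at least $1/4$. □

## 4 Algorithm and Analysis for Theorem 2.2

When cluster sizes vary widely, step 3 of Algorithm 1 is too expensive. It may remove much of a large cluster in order to protect the center of a tiny one. We therefore resolve the conflict in the opposite way, and give up the cluster whose center is in the way.

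We use the scales $1,2,4,\dots,2^{\lfloor\log_2n\rfloor}$, so that $b=2$ and $\Lambda\le2\log_2n$.

---

**Algorithm 3: Main**

1. Solve the linear program. If it is infeasible, report that the promised solution does not exist.
2. Run ExtractClusters to obtain clusters $K_h$, $h\in J$.
3. Remove every cluster $K_j$ whose center lies in $\partial_h$ for some $h\in J$.
4. If at most $\delta n$ points are discarded and the cost is at most $(1+\delta)B$, output the clusters. Otherwise return to step 2.

---

### 4.1 Analysis

**Lemma 4.1.** *If $\varepsilon\le\eta\tau\gamma^2/b$, then step 3 removes at most $\eta n$ points in expectation.*

*Proof.* If $c_j\in\partial_h$, then $j\ne h$. Sum over pairs of distinct trials and apply Lemma 3.2(a,e). The expected loss is at most
$$\frac{L^2}M\sum_{A}y_A|C_A|\sum_{A':\,c_A\in\partial_{A'}}y_{A'}\ \le\ L\sum_c\frac1\gamma\cdot\frac{b\,o_c}{\sigma\gamma}\ \le\ \frac{L\,b\,\varepsilon n}{\sigma\gamma^2}\ \le\ \eta n.\qquad\square$$

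*Proof of Theorem 2.2.* Take $\eta=\delta^2/80$ and $\varepsilon=\kappa\delta^{14}\gamma^2/\log_2n$, with the same $\kappa$ as before. Then
$$\varepsilon=\frac{\eta^7\gamma^2}{64\log_2n}\le\frac{\eta\tau\gamma^2}{2},$$
so both $(*)$ and the hypothesis of Lemma 4.1 hold.

By Lemma 3.5, step 3 leaves a locally good solution. In expectation, it discards at most $18\eta n$ points and has cost at most $B$. Hence more than $\delta n$ points are discarded with probability less than $\delta/4$. The cost exceeds $(1+\delta)B$ with probability at most $1/(1+\delta)\le1-\delta/2$. Each round therefore succeeds with probability at least $\delta/4$. □

Suppose that we also know a bound $k$ on the number of promised clusters, and that $B>0$. Add $B/k$ to each $\phi(g,g)$ and use the budget $2B$. The output then has at most $2(1+\delta)k$ clusters and cost at most $2(1+\delta)B$.

## 5 Reduction and Analysis for Theorem 2.3

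A Label Cover instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem [2] and parallel repetition [17], in the regular form of [12].

**Fact 5.1.** *For every $\zeta\in(0,1/2)$, it is NP-hard to distinguish satisfiable Label Cover instances from those in which every labeling satisfies at most a $\zeta$ fraction of the edges. This holds for simple biregular graphs with degrees and alphabet sizes at most $\zeta^{-O(1)}$.*

One construction proves both parts of the theorem. For part (a), put $\ell=1$ and $\beta=0$. For part (b), put $\ell=\lceil2/\varepsilon\rceil$ and $\beta=1/\ell$. In both parts, let $\zeta=\delta^2/(16\lambda\ell^2)$. For suitable $K$ and $K'$, the hypothesis on γ implies
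$$\gamma\le\frac{\varepsilon\delta}{12\,|\Sigma_U|}.$$

Let $D_U$ and $D_V$ be the degrees on the two sides. Replacing each vertex of $V$ by equally many twins, and taking disjoint copies of the instance, preserves its value. So we may assume that
$$D_U/D_V\ge\max\{16\lambda/\delta,\ 2/\gamma\}\qquad\text{and}\qquad|U|\ge\lambda/\delta.$$

**Data points.** For $v\in V$ with neighborhood $N(v)$, let $\Omega_v=N(v)\times\{1,\dots,\ell\}$. In part (b), the symbols $(u,1)$ are *blank*. In part (a), no symbol is blank. A symbol $(u,i)$ that is not blank *names* $u$.

The *block* of $v$ has one data point $(v,g)$ for each function $g:\Sigma_V\to\Omega_v$. Let $Q$ be the size of a block, which is a constant. Put
$$n_0=|V|\,Q,\qquad r_0=(1-\beta)\,Q\,D_U/D_V,\qquad m=\lceil2\gamma r_0\rceil,\qquad r=r_0+m .$$
Then $|U|r_0=(1-\beta)n_0$. Also $r_0\ge1/\gamma$, so $\gamma r\le m\le3\gamma r_0$.

**Label points.** For every $u\in U$ and $a\in\Sigma_U$, create $m$ copies of a label point $(u,a)$. There are at most $3\gamma|\Sigma_U|n_0\le\varepsilon\delta n_0/4$ label points in all. Consequently, the total number $n$ of points satisfies $|U|r\le n\le4|U|r$.

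**Distances.** The following pairs of distinct points are *adjacent*:

- two copies of the same label point;
- a copy of $(u,a)$ and a data point $(v,g)$, if $uv\in E$ and $g(\pi_{uv}(a))$ names $u$;
- two data points of the same block, if there is no coordinate at which they name two different vertices.

Adjacent points are at distance 1, and all other pairs are at distance 2. This is a metric.

### 5.1 Analysis

**Lemma 5.1.** *A satisfiable Label Cover instance gives a yes-instance.*

*Proof.* Let the labels $a_u$ and $j_v$ satisfy all edges. Let $G_u$ consist of the copies of $(u,a_u)$. Let $C_u$ consist of $G_u$ and the data points $(v,g)$ for which $g(j_v)$ names $u$. These clusters are disjoint and have size $r$, and $|G_u|\ge\gamma r$.

Each point of $G_u$ is within distance 1 of all of $C_u$. Since $\pi_{uv}(a_u)=j_v$ on every edge, it is adjacent to nothing outside $C_u$. Two data points of block $v$ that lie in different clusters name different vertices at coordinate $j_v$. Thus points of different clusters are at distance 2, and the solution is locally good. It discards at most $\beta n_0+\varepsilon\delta n_0/4\le\varepsilon n$ points. □

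Now suppose that the Label Cover inst값 has value at most $\zeta$. Fix a locally good solution with cluster sizes in $[r/\lambda,\lambda r]$, and choose one center for each cluster. A solution with a single cluster keeps at most $\lambda r\le\delta n$ points, so assume there are at least two. Since all distances are 1 or 2, Definition 2.1 then gives:

> (†) A kept point that is not a chosen center is adjacent to its own center, and to no point of another cluster.

There are at most $\lambda n/r\le4\lambda|U|$ clusters. Let $P_u$ be the set of labels $a$ such that a copy of $(u,a)$ is a chosen center. For $v\in V$ and $j\in\Sigma_V$, let $\mu_{vj}$ be the fraction of vertices $u\in N(v)$ with $j\in\pi_{uv}(P_u)$. Put $\mu_v=\max_j\mu_{vj}$, and let $\bar\mu$ be the average of $\mu_v$ over $V$.

**Lemma 5.2.** $\bar\mu\le\delta/(2\ell)$.

*Proof.* Give each $v$ a label $j$ that attains $\mu_v$. Give each $u$ a uniformly random label from $P_u$, or any label if $P_u$ is empty. A $\bar\mu$ fraction of the edges have the label of $v$ in $\pi_{uv}(P_u)$, and each such edge is satisfied with probability at least $1/|P_u|$.

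By regularity, the average of $|P_u|$ over all edges is at most $4\lambda$. By Cauchy–Schwarz, the expected fraction of satisfied edges is at least $\bar\mu^2/(4\lambda)$. This is at most $\zeta$, which gives the claim. □

**Lemma 5.3.** *Consider the points of block $v$ that lie in clusters centered at label points. They form at most a $1/e+\mu_v$ fraction of the block in part (a), and at most an $\ell\mu_v$ fraction in part (b).*

*Proof.* (a) Say that coordinate $j$ of $g$ is a *hit* if $g(j)$ names a vertex $u$ with $j\in\pi_{uv}(P_u)$. Two hits would make $(v,g)$ adjacent to two different chosen centers. So by (†), each point under consideration has exactly one hit.

For a uniformly random $g$, the hits are independent, with probabilities $\mu_{vj}$. Write $z=\sum_j\mu_{vj}$. The probability of exactly one hit is
$$\sum_j\mu_{vj}\prod_{j'\ne j}(1-\mu_{vj'})\le z\,e^{-z+\mu_v}\le e^{\mu_v-1}\le1/e+\mu_v .$$

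(b) Let $F$ be the set of points under consideration. If $(v,g)\in F$ has center $(u,a)$, call $\pi_{uv}(a)$ its *key*. An *erasure* of $g$ is a function obtained by replacing the symbol at the key by one of the $D_V$ blank symbols.

Suppose that two points of $F$ with different keys have a common erasure. Then each is blank at the key of the other, and they agree everywhere else. So they are adjacent. By (†), they have the same center and hence the same key, a contradiction.

Thus all points of $F$ with a given erasure have the same key $j$. Each is determined by its symbol at $j$, and this symbol names a vertex $u$ with $j\in\pi_{uv}(P_u)$. There are at most $\ell\mu_vD_V$ such symbols. Counting pairs of a point and one of its erasures gives $|F|\,D_V\le Q\,\ell\mu_vD_V$. □

*Proof of Theorem 2.3.* Lemma 5.1 covers the satisfiable case. In the other case, we count the kept points in three groups.

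- There are at most $\delta n/4$ label points.
- By (†), a cluster centered at a data point contains data points from only one block. Such clusters hold at most $4\lambda|U|Q=4\lambda n_0D_V/D_U\le\delta n/4$ data points in all.
- By Lemmas 5.2 and 5.3, the other clusters hold at most $(1/e+\delta/2)n$ data points in part (a), and at most $\delta n/2$ in part (b).

Adding the three bounds proves the theorem. □

The analysis of part (a) also goes through with $m=1$, apart from γ-support. In the satisfiable case, the solution then has $k=|U|$ equal clusters with one center each, and it discards at most $|\Sigma_U|k=O(k)$ points. Together with Theorem 2.1 for $\gamma=1/R$, this gives the bound of Θ(k) outliers stated in the introduction. The hard instances have many equal distances, and the proof uses the strict inequality in Definition 2.1.

## 6 Limitations of prior work

A simple example shows why earlier guarantees do not extend to our setting. Take $k\ge2$ clusters of size $r\ge2$, with distance 3 inside a cluster and distance 4 between clusters. Add $z\ge1$ outliers, each at distance 2 from every other point. This is a metric. Discarding the outliers leaves a 1-supported locally good solution, so Theorem 2.1 applies for $z$ up to a small constant times $n$.

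If nothing is discarded, then every cluster with at least two points in a locally good solution must contain all the outliers. So there is at most one such cluster, even when $z=1$, and the guarantees of [4] say nothing about the $k$ clusters. No edge of a minimum spanning tree joins two points of the same cluster, so the structure used in [1] is lost. When $z>r$, the $r$ nearest neighbors of every cluster point are outliers, and the size requirements of [5, 7, 8] fail.

In this example the outliers are easy to spot. Theorem 2.3 shows that no efficient cleaning step can work in general when centers are scarce, unless P = NP.

## 7 Conclusion and Future Work

For clusters of comparable sizes, we have determined up to a constant factor how many outliers can be tolerated when computing a good local optimum on most of the data. The number is proportional to the number of points that can serve as centers.

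Several questions remain. For arbitrary cluster sizes, our algorithm needs $\varepsilon=O(\gamma^2/\log n)$, and we do not know whether the square or the logarithm is necessary. The constant κ and the exponents of δ have not been optimized, and they are far from practical. It would be interesting to find the true number of points that must be discarded as a function of $\varepsilon/\gamma$. Finally, one would like to know whether a simple linkage rule can replace the linear program.
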